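# On Sparse Multi-Index Regression in the Local Differential Privacy Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper we determine, up to logarithmic factors, how many users are needed for sparse non-linear regression under Local Differential Privacy (LDP). The features are Gaussian and form $r$ groups of size $p$. Each group enters through one $s$-sparse linear index, and the response is an arbitrary known random function of the $r$ indices. We first attach to every such link an explicit max–min quantity $N^*$. Once $s$ exceeds a constant, $\tilde\Omega(N^*/\epsilon^2)$ users are necessary, even with full interaction and unlimited computation. We then give a polynomial-time protocol that matches this bound with one bit per user. For one index with generative exponent $k\ge2$ we obtain $N^*=sp\min\{s,\sqrt p\}^{k-2}$. With several indices, weak signals cooperate: two kinds of responses that need $p^{7/2}$ and $p^4$ users separately need $p^{10/3}$ together.**

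***Index Terms*—Sparse regression, multi-index models, local differential privacy.**

## I. Introduction

Regression with many features is usually made tractable by assuming that the response depends on a few sparse linear combinations of them. Sparse linear regression, generalized linear models, phase retrieval and networks with a sparse first layer all have this form.

When the records are sensitive, one also asks for differential privacy. In the central model a trusted curator sees the data. In the local model [3], [4], every user randomizes their own record before anything is released.

Wang and Xu [1] showed that local privacy makes the cost of sparse linear regression at least linear in the dimension $p$, whether or not sequential interaction is allowed. They also considered measurements $y=f(\langle\theta,x\rangle)+\sigma$, for links whose derivative lies in $[a,b]$ with $a^2/b^2\ge5/9$. Such links are nearly linear. This leaves a basic question: *how does the cost of local privacy depend on the link?*

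We answer it for Gaussian features, every link, and any fixed number of sparse indices on separate groups of features. The contributions are as follows.

- We define a quantity $N^*$ from the set of Hermite moments that the response reveals. We show that every fully interactive protocol needs $\tilde\Omega(N^*/\epsilon^2)$ users (Theorem 1). The link may be discontinuous or noiseless.
- We give an efficient protocol that reaches accuracy $\alpha$ with $\tilde O((N^*+sp/\alpha^2)/\epsilon^2)$ users (Theorem 3). For smooth noisy links the second term is also necessary (Theorem 2). Thus the computational–statistical gaps conjectured for these models without privacy are absent under LDP.
- We evaluate $N^*$ for every single-index link, and we characterize the links whose cost stays linear in $p$ (Corollaries 1 and 2).
- We show that partial knowledge of several indices can be combined. As a result, every rational number in $[0,1/2]$ is the fractional part of the exponent of $p$ for some link (Corollary 3).

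## II. Related Work

In the local model, Zhu et al. [2] extended the lower bounds of [1] to general sparsity and corrected the analysis of its iterative algorithm. Tight rates for sparse mean estimation, and tools for interactive protocols, appear in [4]–[6]. The rates in these works arise from first-moment signals, which correspond to the case $k=1$ of Corollary 1.

Without privacy, Damian et al. [8] introduced the generative exponent $k$ of a single-index link. They showed that $O(p)$ samples suffice statistically, while efficient statistical query algorithms need about $p^{k/2}$. Chen et al. [9] obtained the threshold $s^k$ for sparse vectors.

For several indices, the leap exponents of [10]–[12] take a maximum, over sets of *completely learned* directions, of the cost of the cheapest next term. Our formula has the same shape, but it must also range over polynomially small amounts of knowledge. Tracking such overlaps is familiar from approximate message passing [13], where it describes a particular class of algorithms.

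The closest lower bounds concern one dense direction. Dudeja and Hsu [14] proved resource bounds of order $p^{\lceil(k+1)/2\rceil}$ for tensor PCA through communication complexity. Joshi et al. [15] proved statistical query bounds for single-index models. Both arguments stop once the signal can be detected or estimated better than by chance. Theorem 1 has to continue far past that point, at a different scale for each index.

Our protocol uses label transformations and partial traces [8], [16], diagonal screening [17], and the idea of estimating only some coordinates [14, App. F]. In the lower bound, Lemma 5 is in the spirit of the Hellinger bounds of [6]. Controlling a polynomial through all of its derivatives goes back to Kim and Vu [18].

## III. Preliminaries

### A. Local Differential Privacy

Each of $n$ users holds one record. Throughout, $0<\epsilon\le1$.

*Definition 1:* A *fully interactive* protocol first draws a public random string. The users then broadcast a bounded number of bits, one at a time. The string and the earlier bits determine the next speaker, who may use their record and private coins. The protocol is *$\epsilon$-LDP* if, for each value of the string, changing one record changes the probability of every transcript by a factor of at most $e^\epsilon$.

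The bound on the number of bits is arbitrary, and users may speak many times. Sequentially interactive mechanisms with general messages, as in [1], reduce to this form with $O(n)$ users by rejection sampling, as in [3]. The server draws the message for a dummy record, and a fresh user accepts it with probability one quarter of their likelihood ratio.

### B. Hermite Tensors

Tensor norms are Frobenius norms. We write $B[X]$ for the contraction of $B$ with $X$, and $B[v^l]$ for $B[v^{\otimes l}]$. Some slots may remain free, and always $\|B[X]\|\le\|B\|\|X\|$.

Let $h_j$ be the orthonormal Hermite polynomials. The symmetric tensor $H_j(x)$ is defined by $H_j(x)[v^j]=h_j(\langle v,x\rangle)$ for unit $v$. For $x\sim N(0,I_p)$, the map $B\mapsto B[H_j(x)]$ is an isometry from symmetric tensors onto the $j$-th Wiener chaos. For unit $v$,
$$\mathbb E[H_j(x)\mid\langle v,x\rangle]=h_j(\langle v,x\rangle)\,v^{\otimes j}.\tag{1}$$

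## IV. Problem Set-Up

Fix $r\ge1$ and a *link* $K$, which is any Markov kernel from $\mathbb R^r$ to a standard Borel space. The records are independent copies of $(x,y)\sim P_\theta$, where
$$x_1,\dots,x_r\overset{\rm iid}{\sim}N(0,I_p),\qquad z_i=\langle\theta_i,x_i\rangle,\qquad y\sim K(\cdot\mid z).$$
Each $\theta_i$ is an unknown unit vector with at most $s$ non-zero entries. The link and the groups are known. The loss is
$$\operatorname{dist}(\hat\theta,\theta)=\max_i\min_\pm\|\hat\theta_i\pm\theta_i\|.$$

For $r=1$ this is the Gaussian counterpart of the non-linear model of [1], with no restriction on the link. For general $r$ it is a sparse form of groupwise dimension reduction [7]. It includes every network whose first layer consists of $r$ sparse neurons on non-overlapping inputs.

Constants $C$ depend only on the link and may change between occurrences. A tilde hides powers of $\log(p/\alpha)$.

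*Definition 2:* For $\mathbf j\in\mathbb Z_{\ge0}^r$ let $\zeta_{\mathbf j}(y)=\mathbb E[\prod_ih_{j_i}(z_i)\mid y]$. The *patterns* of the link are the elements of
$$\mathcal J=\{\mathbf j\ne0:\ \zeta_{\mathbf j}\ne0\text{ in }L^2\}.$$

We assume that each $i$ has a pattern with $j_i\ge1$, since otherwise $\theta_i$ does not affect the data.

A *state* is a vector $\omega\in(\{0\}\cup[1/s,1])^r$. Informally, $\omega_i$ is the squared correlation of the current estimate with $\theta_i$, and $0$ means that nothing is known. Put $\bar\omega_i=\max\{\omega_i,1/s\}$ and $m=\min\{s,\sqrt p\}$. Define $g_0=1$ and, for $j\ge1$ and $1/s\le a\le1$,
$$g_j(a)=a^{\,j\bmod2}\max\{a^2,1/p\}^{\lfloor j/2\rfloor},\qquad g_j(0)=p^{-1}m^{-2\lfloor(j-1)/2\rfloor}.$$
Here $g_j(\omega_i)$ will be the squared correlation with $\theta_i^{\otimes j}$ that is available in state $\omega$.

*Definition 3:* For $\omega_i<1$ and a pattern with $j_i\ge1$, let
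$$\operatorname{cost}_\omega(i,\mathbf j)=\frac{sp\,\bar\omega_i}{g_{j_i-1}(\bar\omega_i)\prod_{i'\ne i}g_{j_{i'}}(\omega_{i'})}.$$
Set
$$N(\omega)=\min_{i,\mathbf j}\operatorname{cost}_\omega(i,\mathbf j),\qquad N^*=\sup_{\omega\ne(1,\dots,1)}N(\omega).\tag{2}$$

Thus $N^*$ is the cost of the cheapest improvement from the hardest state.

Directly from the definition, $p^{-j}\le g_j\le1$, and $g_j(a)$ is non-increasing in $j$ and non-decreasing in $a$. Moreover, for $a\ge1/s$,
$$a\,g_j(a)\le g_{j+1}(a)\ \text{ (with equality for even $j$)},\qquad g_j(1/s)/p\le g_{j+1}(0).\tag{3}$$

Let $\mathcal J_0$ collect, over all $i$, the coordinatewise minimal elements of $\{\mathbf j\in\mathcal J:j_i\ge1\}$. It is finite by Dickson's lemma, and it contains a minimizing pattern for every state. Hence (2) is a finite piecewise linear problem in logarithmic coordinates. We fix an even integer $d$ that bounds all entries of the patterns in $\mathcal J_0$.

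## V. The Sample Complexity of Every Link

### A. Lower Bounds for the Fully Interactive Local Model

*Theorem 1:* For every link there are constants $s_0,C$ with the following property. If $s_0\le s\le p$ and
$$n\epsilon^2\le N^*/\log^Cp,$$
then for every $\epsilon$-LDP protocol there is a $\theta$ with $\Pr\{\operatorname{dist}(\hat\theta,\theta)\le1/2\}\le1/10$.

Below this threshold a protocol may already have learned a polynomial number of bits about $\theta$, and it may use them to ask better questions. We therefore cannot compare its transcript with a transcript that is independent of $\theta$.

Instead, we fix a hardest state and replace the expected answer to each question by a *surrogate*. The surrogate varies slowly in each $\theta_i$ at every parameter value, so it leaks little information however the questions are chosen. It is also close to the true answer outside exceptional sets. These sets are too small to be found with the information that was leaked. The true and surrogate transcripts are therefore close.

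*Remark 1:* Some condition on $s$ is needed. If $s=r=1$ and $y=z_1$, each user can read $\theta$ from their own record.

Call a link *regular* if $K(dy\mid z)=\varkappa(z,y)Q(dy)$ for a probability measure $Q$, where $\varkappa$ and its first two weak derivatives in $z$ lie in $L^2(N(0,I_r)\otimes Q)$. An example is $y=f(z)+N(0,1)$, where $f\in C^2$ and its derivatives grow polynomially. One can take $Q$ to be the Cauchy law.

*Theorem 2:* Let the link be regular, $s_0\le s\le p$ and $0<\alpha\le1/2$. If $n\epsilon^2\le sp/(C\alpha^2\log p)$, then for every $\epsilon$-LDP protocol there is a $\theta$ with $\Pr\{\operatorname{dist}(\hat\theta,\theta)\le\alpha\}\le1/10$.

### B. Near Optimal Upper Bound

The protocol repeatedly takes the cheapest step in (2). Whenever $\omega_i>0$, it holds a unit vector $\hat v_i$ with
$$\langle\hat v_i,\theta_i\rangle^2\ge\omega_i/18.\tag{4}$$
It has three components.

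*a) Measurements:* Given $\mathbf j\in\mathcal J_0$ and unit tensors $B_i$ of order $j_i$, a fresh user computes
$$Y=\frac{\operatorname{sign}\zeta_{\mathbf j}(y)}{\mathbb E|\zeta_{\mathbf j}|}\prod_iB_i[H_{j_i}(x_i)].$$
By (1), $\mathbb EY=\prod_iB_i[\theta_i^{j_i}]$. The user clips $Y$ to $[-T,T]$, where $T=C\log^{rd/2}(p/\alpha)$, and sends a random sign with mean $\tanh(\epsilon/2)\,Y/T$. To *measure to accuracy $\delta$* is to average and rescale $\tilde O(\epsilon^{-2}\delta^{-2})$ such signs.

*b) Probes:* The group being improved uses tensors $\Pi_a$, $a\in[p]$, of order $j$, for which $\Pi_a[\theta_i^j]$ is proportional to $\theta_{i,a}^\ell$. Put $J=I_p/\sqrt p$.

- If $\omega_i=0$, then $\Pi_a=e_a^{\otimes\ell}\otimes J^{\otimes(j-\ell)/2}$. Here $\ell=j$ if $s<\sqrt p$. Otherwise $\ell\in\{1,2\}$ has the parity of $j$.
- If $\omega_i>0$, then $\ell=1$ and $\Pi_a$ is $e_a$ tensored with the helper of order $j-1$, defined next.

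*c) Helpers:* Every other group uses a *helper* tensor. The helper of order $0$ is the scalar $1$. For $j\ge1$ the helper of group $i$ is as follows.

- If $\omega_i\ge p^{-1/2}$, it is $\hat v_i^{\otimes j}$.
- If $0<\omega_i<p^{-1/2}$, it is $\hat v_i^{\otimes(j\bmod2)}\otimes J^{\otimes\lfloor j/2\rfloor}$.
- If $\omega_i=0$, it is $p^{-1/2}\sum_a\sigma_a^j\Pi_a$, with independent uniform signs $\sigma_a$.

> **Algorithm 1** LDP Cheapest Step
>
> **Input:** the link, $s$, $\epsilon$, $\alpha$. Set $\omega=0$.
>
> **while** $\omega\ne(1,\dots,1)$ **do**
> 1. Choose $i$ and $\mathbf j\in\mathcal J_0$ attaining $N(\omega)$. Set $\mu_0^2=s^\ell p\,\bar\omega_i/(CN(\omega))$ and $M=Cs\bar\omega_i\log p$.
> 2. Draw independent uniform $U_a\in[0,1]$. Set $\lambda_a=\max\{1/(2s),U_a/M\}$ and $\delta_a=\mu_0\lambda_a^{\ell/2}/12$.
> 3. Run $C\log p$ trials. In each, draw the helpers afresh and measure with every probe $\Pi_a$ to accuracy $\delta_a$. *Keep* a result if its magnitude is at least $3\delta_a$.
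> 4. Find the kept result of largest magnitude, say at coordinate $a^*$. Discard the other trials.
> 5. If $\omega_i=0$, set $\hat v_i=e_{a^*}$ and $\omega_i=1/s$. Otherwise let $\hat v_i$ be the normalized vector of kept results, and set $\omega_i=\min\{1,2\omega_i\}$.
>
> **end while**
>
> For each $i$, choose $\mathbf j\in\mathcal J_0$ with $j_i\ge1$ and measure with every probe to accuracy $\delta=\alpha/(C\sqrt s)$. Set results of magnitude below $3\delta$ to zero, and **return** the normalized vector as $\hat\theta_i$.

*Theorem 3:* For every link, $p\ge2$, $1\le s\le p$ and $0<\alpha\le1/2$, Algorithm 1 is $\epsilon$-LDP. With
$$n=\tilde O\big((N^*+sp/\alpha^2)/\epsilon^2\big)$$
users, it achieves $\operatorname{dist}(\hat\theta,\theta)\le\alpha$ with probability at least $2/3$ for every $\theta$. Each user sends one bit, there are $O(\log 2s)$ rounds, and the running time is polynomial in $n$ and $p$.

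For $s\ge s_0$, the sample complexity at any fixed accuracy $\alpha\le 1/2$ is therefore $\tilde\Theta(N^*/\epsilon^2)$. For regular links it is $\tilde\Theta((N^*+sp/\alpha^2)/\epsilon^2)$ at every accuracy.

## VI. Application to Specific Models

### A. One Index

For $r=1$, the generative exponent of [8] is $k=\min\mathcal J$.

*Corollary 1:* For $r=1$, we have $N^*=sp\,\min\{s,\sqrt p\}^{\max\{k-2,0\}}$.

A link with $0<a\le f'\le b$ and centered additive noise has $k=1$, whatever the ratio $a/b$. Phase retrieval, $y=z^2+\sigma$, has $k=2$. Both have $N^*=sp$, as linear regression does. For $k\ge3$ the rate changes form at $s=\sqrt p$.

### B. When the Cost Is Linear in the Dimension

*Corollary 2:* Suppose the indices can be ordered so that each occurs in a pattern supported on itself and earlier indices. Then $N^*\le ps^C$. Otherwise $N^*\ge p^2$ for every $s$. For $y=\operatorname{sign}(z_1\cdots z_r)$ with $r\ge2$, we have $N^*=p^r$ for every $s$.

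This ordering condition is the analogue of the staircase condition in [10], [11].

### C. Cooperation Between Weak Signals

*Corollary 3:* Let $s=p$ and $r\ge2$, and let $k$ be odd with $r\le k\le2r-1$. There are two links with finitely many responses, having $N^*=p^{k/2+1}$ and $N^*=p^r$ respectively, with the following property. The link that uses one of the two at random, and reports which, has
$$N^*=p^{\,2+\frac{k-1}2-\frac{k-1}{2(r-1)}}.$$

For $r=4$ and $k=5$, the three exponents are $7/2$, $4$ and $10/3$. With $p^{10/3}$ users, the first link supplies a squared correlation of $p^{-2/3}$ with each index, and the second can amplify it.

The ratio $(k-1)/(2r-2)$ takes every rational value in $[1/2,1]$. Hence the fractional part of the exponent takes every rational value in $[0,1/2]$. States in $\{0,1\}^r$ give only integer exponents when $s=p$, so the intermediate states in (2) are essential.

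## VII. Conclusion

We showed that the max–min formula (2) gives the locally private sample complexity of sparse regression for every link, up to logarithmic factors, and that an efficient protocol attains it. The lower bound also applies to multi-index models whose groups are unknown, since they contain our model. Matching bounds for that larger class remain open, as do non-Gaussian designs and the exact logarithmic factors.

## Appendix

### A. Technical Lemmas

Write $L=\log p$ and $G_l=g_{\min\{l,d\}}$. In the lower bounds $s_0$ is large, and hence so is $p$. The symbol $o(1)$ refers to $s_0\to\infty$.

Set aside the last 8 coordinates of $\mathbb R^p$. From the others, form $t=s-8$ disjoint *cells* of size $b=\lfloor(p-8)/t\rfloor$. Let $\pi$ be the law of a vector $v$ with one entry $\pm t^{-1/2}$ in each cell and zeros elsewhere, where all positions and signs are independent and uniform. Put $M_l=\mathbb E_\pi v^{\otimes l}$.

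For every fixed vector $\hat v$,
$$\pi\{\min_\pm\|\hat v\pm v\|\le0.6\}\le2e^{-0.3t}.\tag{5}$$
Indeed, the event forces $|\langle\hat v/\|\hat v\|,v\rangle|\ge0.8$, and Hoeffding's inequality applies to the signs.

For a locally Lipschitz function $\phi$ of the coordinates in the cells, define
$$\Gamma\phi(v)=\sum_c\operatorname{Var}_c\phi,\qquad S\phi(v)=\sum_a\ \sup_{\|v'\|\le1,\ \|v'-v\|\le2/\sqrt t}|\partial_a\phi(v')|^2.$$
Here $\operatorname{Var}_c$ is the variance when only cell $c$ is resampled. At non-smooth points, $|\partial_a\phi|$ is the local Lipschitz constant along $e_a$. Let $\operatorname{osc}_c\phi$ be the range of $\phi$ as cell $c$ varies.

*Lemma 1:* We have $\Gamma\phi\le CS\phi/p$ and $\sum_c(\operatorname{osc}_c\phi)^2\le CS\phi/s$. If $\phi(v)=B[v^l]$ with $B$ symmetric of order $l\ge1$, and $l'=\min\{l-1,d\}$, then
$$S\phi(v)\le Cl^2\sum_{k=0}^{l'}s^{-k}\|B[v^{l'-k}]\|^2.\tag{6}$$

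*Proof:* Let $v_{-c}$ be $v$ with cell $c$ emptied, and let $S_a$ be the $a$-th term of $S\phi(v)$. For $a$ in cell $c$, integration along a segment gives
$$|\phi(v_{-c}\pm e_a/\sqrt t)-\phi(v_{-c})|^2\le S_a/t.$$
Hence $\operatorname{Var}_c\phi\le\sum_{a\in c}S_a/(tb)$ and $(\operatorname{osc}_c\phi)^2\le4\sum_{a\in c}S_a/t$.

For (6), note that $|\partial_a\phi(v')|\le l\|B[e_a,v'^{\,l'}]\|$. Expand $v'=v+(v'-v)$ binomially, and use $\sum_a\|B[e_a,X]\|^2=\|B[X]\|^2$. □

*Lemma 2 ([19, Theorem 2], applied to $\pm\phi$):* Let $\phi$ be a bounded function of independent variables, and let $\phi^{(c)}$ be its value after resampling variable $c$. If $\mathbb E'$ averages over the resampling, then for $q\ge2$ and a universal $C$,
$$\|\phi-\mathbb E\phi\|_{L^q}^2\le Cq\Big\|\sum_c\mathbb E'(\phi-\phi^{(c)})^2\Big\|_{L^{q/2}}.$$

*Lemma 3:* Let $l\ge1$ and $v\sim\pi$. Let $\|B\|\le1$, where $B$ is symmetric in $l$ slots and may have further free slots.

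(a) $\|M_l\|^2\le CG_l(0)$.

(b) If $1/s\le a\le1$ and $2\le q\le2as$, then
$$\|B[v^l]\|_{L^q}^2\le CG_l(a),\qquad\|B[v^l-M_l]\|_{L^q}^2\le CaG_{l-1}(a).$$

(c) $\mathbb E\|B[v^l-M_l]\|^2\le Cl^2G_{l-1}(1/s)/p$ and $\mathbb E\|B[v^l]\|^2\le Cl^2G_l(0)$.

*Proof:* (a) For an independent copy $v'$, we have $\|M_l\|^2=\mathbb E\langle v,v'\rangle^l$. This vanishes for odd $l$ and is non-increasing along even $l$, so take even $l\le d$. The inner product is a sum of $t$ independent symmetric terms, each equal to $\pm1/t$ with total probability $1/b$ and zero otherwise. Group the expansion by the number $k$ of distinct cells:
$$\mathbb E\langle v,v'\rangle^l\le Ct^{-l}\sum_{k=1}^{l/2}(t/b)^k\le C\max\{s^{2-l}/p,\ p^{-l/2}\}=Cg_l(0).$$

(b) For $l\le d+1$ we prove the bounds with $g$ in place of $G$, by induction. By Minkowski's inequality in $L^{q/2}$, each step only needs the case with no free slots. Lemmas 1 and 2, the induction hypothesis and (3) give
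$$\|B[v^l-M_l]\|_{L^q}^2\le C\frac qs\sum_{k<l}s^{-k}g_{l-1-k}(a)\le Cag_{l-1}(a).$$
Adding the mean gives the first bound, by (a), (3) and $M_{d+1}=0$.

For $l>d+1$, use $\|B[v^l]\|\le\|B[v^{d+1}]\|$, $\|B[M_l]\|\le\mathbb E\|B[v^l]\|$ and $g_{d+1}(a)=ag_d(a)$.

(c) The Efron–Stein inequality states that $\operatorname{Var}\phi\le\mathbb E\Gamma\phi$. Combine it with Lemma 1 and with (b) for $a=1/s$, $q=2$. This proves the first bound. The second follows from (a) and (3). □

### B. Information in a Private Transcript

Fix the public string. The protocol is then a finite binary tree, from which we delete unreachable nodes and forced bits. A transcript $Z$ is a path in this tree.

At node $\nu$, let $\psi_\nu(\xi)$ be the conditional probability that the speaker sends 1 when holding record $\xi$. Let $\Lambda_\nu(\xi)$ be the product of the corresponding probabilities of that user's earlier bits. The probability of reaching a node is a product of such factors over the users. By privacy, each of $\Lambda_\nu$, $\Lambda_\nu\psi_\nu$ and $\Lambda_\nu(1-\psi_\nu)$ varies by a factor of at most $e^\epsilon$. Rescale so that $\inf\Lambda_\nu=1$.

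For any reference distribution $P_0$ on records, put
$$\bar\psi_\nu=\mathbb E_0\psi_\nu,\qquad\sigma_\nu^2=\bar\psi_\nu(1-\bar\psi_\nu),\qquad W_\nu=\operatorname{Var}_0(\psi_\nu)/\sigma_\nu^2.$$
Let $f_\nu=\Lambda_\nu(\psi_\nu-\bar\psi_\nu)$, so that $\mathbb E_0f_\nu^2\le C\sigma_\nu^2W_\nu$. With independent $P_\theta$ records, the conditional probability of sending 1 at $\nu$ is
$$\gamma_\nu(\theta)=\bar\psi_\nu+\frac{\mathbb E_\theta f_\nu}{\mathbb E_\theta\Lambda_\nu}\in I_\nu:=[\inf\psi_\nu,\sup\psi_\nu].\tag{7}$$
Every $\gamma\in I_\nu$ has $\gamma(1-\gamma)$ within a constant factor of $\sigma_\nu^2$. Hence, for $\gamma,\gamma'\in I_\nu$,
$$\operatorname{KL}(\operatorname{Ber}(\gamma)\,\|\operatorname{Ber}(\gamma'))\le C_0(\gamma-\gamma')^2/\sigma_\nu^2.\tag{8}$$
For the ratio in (7) we use
$$|A/B-A'/B'|\le|A-A'|+|A'|\,|B-B'|\qquad(B,B'\ge1).\tag{9}$$

*Lemma 4:* For every $\theta$ and $P_0$, we have $\mathbb E_\theta\sum_{\nu\in Z}W_\nu\le Cn\epsilon^2$.

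*Proof:* Fix a user and a point $\xi$, and follow $X=\Lambda(\xi)/\mathbb E_\theta\Lambda$ for that user. When the user speaks at $\nu$, $X$ is multiplied by $\psi_\nu(\xi)/\gamma_\nu$ with probability $\gamma_\nu$, and by $(1-\psi_\nu(\xi))/(1-\gamma_\nu)$ otherwise. So $X$ is a martingale that starts at 1 and stays in $[e^{-\epsilon},e^\epsilon]$. Its conditional variances are
$$X^2\,\frac{(\psi_\nu(\xi)-\gamma_\nu)^2}{\gamma_\nu(1-\gamma_\nu)},$$
and their expected sum is at most $(e^\epsilon-1)^2$. Integrate over $\xi\sim P_0$ and sum over the users. □

By Markov's inequality, we may abort the protocol just before the sum would exceed $W=Cn\epsilon^2$. This loses at most $0.05$ in success probability. We may thus assume that
$$\textstyle\sum_{\nu\in Z}W_\nu\le W\quad\text{on every path.}\tag{10}$$

*Lemma 5:* Draw $v\sim\pi$ and traverse the tree with arbitrary probabilities $\gamma_\nu(v)\in I_\nu$. If $\sum_{\nu\in Z}\Gamma\gamma_\nu(v)/\sigma_\nu^2\le A$ for all $v$ and $Z$, then $I(v;Z)\le CAL$.

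*Proof:* Since the cells are independent, $I(v;Z)\le\sum_cI(v_c;Z\mid v_{-c})$. Fix $c$ and $v_{-c}$. Let $Q_o$ be the transcript law for option $o$ among the $2b$ options of the cell, and let $\bar Q$ be their average. Let $Q_*$ be the law that uses the averaged probabilities $\bar\gamma_\nu=\mathbb E_o\gamma_\nu$.

Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We have $Q_o\le2b\bar Q$ and $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$. Together with the triangle inequality and convexity, these give
$$\mathbb E_o\operatorname{KL}(Q_o\|\bar Q)\le CL\,\mathbb E_oH^2(Q_o,\bar Q)\le CL\,\mathbb E_oH^2(Q_o,Q_*).$$
Put $V(Z)=\sum_{\nu\in Z}\operatorname{Var}_c(\gamma_\nu)/\sigma_\nu^2$. It suffices to prove $\mathbb E_oH^2(Q_o,Q_*)\le C\mathbb E_{\bar Q}V$, and then to sum over $c$.

Let $\eta=1/(4C_0)$. Let $Q_o'$ use $\gamma_\nu$ while the partial sum of $V$, including the current node, is at most $\eta$, and use $\bar\gamma_\nu$ afterwards. The laws $Q_o'$ and $Q_o$ agree on $\{V\le\eta\}$. Therefore $\mathbb E_oH^2(Q_o,Q_o')\le2\mathbb E_{\bar Q}V/\eta$, and $\min\{V,\eta\}$ has the same mean under both.

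Put $X=\mathbb E_{Q_*}\min\{V,\eta\}$. The chain rule and (8) give
$$\mathbb E_oH^2(Q_*,Q_o')\le\mathbb E_o\operatorname{KL}(Q_*\|Q_o')\le C_0X.$$
Pointwise, $Q_*\le2Q_o'+2(\sqrt{Q_*}-\sqrt{Q_o'})^2$. Thus $X\le2\mathbb E_{\bar Q}V+2\eta C_0X$, and so $X\le4\mathbb E_{\bar Q}V$. The triangle inequality finishes the proof. □

We use Fano's inequality in the following form. If, for each fixed $Z$, an event $\mathcal E$ has $\pi$-measure at most $e^{-q}$, then
$$\Pr(\mathcal E)\le(I(v;Z)+1)/q.\tag{11}$$

### C. Construction of the Surrogates

*Choice of a state.* Start from a state with $N(\omega)\ge N^*/2$. Raise every entry that is at least $L^{-5}$ to 1, and multiply the other entries by $L^4$. The costs for $\mathcal J_0$ change by a factor of at most $L^C$.

If the result is $(1,\dots,1)$, then $N^*\le spL^C$. In that case use $(1/L,1,\dots,1)$ if $s\ge L^5$, and $(0,1,\dots,1)$ otherwise. Every cost in this state is at least $sp/L^5$.

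In all cases we obtain a state $\omega\ne(1,\dots,1)$ with $N_0:=N(\omega)\ge N^*/L^C$. Each index is of one of three types:

- *known*, with $\omega_i=1$;
- *partial*, with $L^4/s\le\omega_i\le1/L$;
- *hidden*, with $\omega_i=0$.

Put $q_i=s\omega_i$, $D=\lceil L^2\rceil$ and $\tau=p^{-2-rd}$, so that $\tau\le1/N_0$.

Every pattern with $j_i\ge1$ dominates such a pattern in $\mathcal J_0$. Hence, for each $i$ that is not known,
$$G_{j_i-1}(\bar\omega_i)\prod_{i'\ne i}G_{j_{i'}}(\omega_{i'})\le\frac{sp\,\bar\omega_i}{N_0}\qquad(\mathbf j\in\mathcal J,\ j_i\ge1).\tag{12}$$

*Removal of known indices.* For known $i$, fix $\theta_i=e_1$ and regard $x_i$ as part of the response. Each pattern $\mathbf j'$ of the new model extends to a pattern of the old one. Indeed, for some bounded $\chi$, the conditional mean of $\chi(y)\prod h_{j_i'}(z_i)$ given the known groups is non-zero. It is a square-integrable function of the known $z_i$, so it has a non-zero Hermite coefficient.

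Since $G_l(1)=1$, (12) persists. We use no other property of the link, so we may assume that no index is known.

*The prior.* Independently for each $i$, draw $v_i\sim\pi$, and draw $u_i$ uniformly from the ball of radius $\tau$ in the 8 spare coordinates. Set
$$\theta_i=\sqrt{1-\|u_i\|^2}\,v_i+u_i.$$
The perturbations $u_i$ are what allow noiseless links. Let $w$ be the tuple of the $v_i$ with $i$ partial, and let $\Gamma_i$ be $\Gamma$ acting on $v_i$. Let $P_0$ be the product of the laws of $x$ and $y$, which does not depend on $\theta$.

*Lemma 6:* Let $f$ be bounded with $\mathbb E_0f^2\le1$, and put $F(\theta)=\mathbb E_\theta f$. There are a function $\tilde F(w)$ and non-negative functions $E_i(w)$, for partial $i$, such that everywhere
$$|\tilde F|\le L^C,\qquad\Gamma_i\tilde F\le L^Cq_i/N_0,\qquad\mathbb E[E_i\mid w_{-i}]\le p^Ce^{-q_i},$$
$$\mathbb E[(F-\tilde F)^2\mid w]\le L^C/N_0+\textstyle\sum_iE_i(w).$$

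*Proof:* **Step 1: Expansion.** Put $A_{\mathbf j}=\mathbb E_0[f\,\zeta_{\mathbf j}(y)\bigotimes_iH_{j_i}(x_i)]$. This tensor vanishes unless $\mathbf j\in\mathcal J\cup\{0\}$. Since $\mathbb E\zeta_{\mathbf j}^2\le1$, Cauchy–Schwarz and Parseval give $\sum\|A_{\mathbf j}\|^2\le1$. Write $\theta^{\mathbf j}=\bigotimes_i\theta_i^{\otimes j_i}$.

Give $v_i$ an arbitrary law $\mu$ on the support of $\pi$, and let $\kappa_j=\mathbb E\langle\theta_i,\theta_i'\rangle^{2j}$ for two independent copies. For any tensor $B$,
$$\mathbb E\|B[\theta_i^j]\|^2=\langle B^*B,\mathbb E\theta_i^{\otimes2j}\rangle\le\|B\|^2\kappa_j^{1/2}.\tag{13}$$
Also $|\langle\theta_i,\theta_i'\rangle|\le\max_\pm e^{-\|u_i\pm u_i'\|^2/2}$, which gives $\kappa_j\le C(j\tau^2)^{-4}$. Since $\kappa_j$ is non-increasing,
$$\sum_{j\ge0}\kappa_j^{1/2}\le C\tau^{-2},\qquad\sum_{j>D}\kappa_j^{1/2}\le C\tau^{-2}\kappa_D^{1/4}.\tag{14}$$
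Iterating (13) and applying Cauchy–Schwarz shows that $\sum_{\mathbf j}\|A_{\mathbf j}[\theta^{\mathbf j}]\|_{L^2(u)}\le p^C$ for each fixed $v$.

We claim that $F=\sum_{\mathbf j}A_{\mathbf j}[\theta^{\mathbf j}]$ almost surely. Let $\mathcal U_\rho$ be the Ornstein–Uhlenbeck operator in $x$. For $\rho<1$, (1) gives
$$\mathbb E_\theta\,\mathcal U_\rho f=\sum_{\mathbf j}\rho^{|\mathbf j|}A_{\mathbf j}[\theta^{\mathbf j}].$$
Termwise integration is allowed because $f$ is bounded and $\mathbb E\|H_j(x_i)\|$ grows polynomially in $j$.

For fixed $v$ and almost every $x$, each $z_i$ is a non-constant analytic function of $u_i$. Thus $z$ has a density given $x$, and so $\mathbb E_uP_\theta\ll P_0$. As $\rho\to1$, $\mathcal U_\rho f\to f$ boundedly and in $P_0$-measure. Hence $\mathbb E_\theta\,\mathcal U_\rho f\to F$ in $L^1(u)$, which proves the claim.

**Step 2: High degrees.** Define
$$P(v)=\sum_{\max_ij_i\le D}A_{\mathbf j}[v^{\mathbf j}],\qquad T_i(v)=\sum_{\mathbf j:\,j_i>D}\|A_{\mathbf j}[\theta^{\mathbf j}]\|_{L^2(u)}\le p^C.$$
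Since $\|\theta_i-v_i\|\le2\tau$, we have $\|F-P\|_{L^2(u)}\le L^C\tau+\sum_iT_i$.

Fix $v_{-i}$, and let $\mu$ have density at most $e^{q_i}$ with respect to $\pi$. Then
$$\kappa_D\le(3/4)^{2D}+e^{2q_i}\,\pi^{\otimes2}\{|\langle v_i,v_i'\rangle|>1/2\}.$$
If $s\ge L^2$, the last term is at most $2e^{2s/L-t/8}$ by Hoeffding's inequality. If $s<L^2$, then $q_i=0$. The event then requires equal positions in half of the cells, so the term is at most $2^tb^{-t/2}\le p^{-t/4}$.

For large $s_0$, therefore, $\kappa_D$ is below any prescribed power of $1/p$. By (13) and (14), $\|T_i\|_{L^2(\mu)}\le\tau$.

For hidden $i$ take $\mu=\pi$. For partial $i$ we deduce $\Pr(T_i>\tau\mid v_{-i})\le e^{-q_i}$, since otherwise conditioning on that event would violate the bound. Consequently,
$$\mathbb E[(F-P)^2\mid w]\le L^C\tau^2+p^C\sum_{i\ \rm partial}\Pr(T_i>\tau\mid w).\tag{15}$$

**Step 3: Hidden indices.** Let $i$ be partial and let the tensor $B$ depend only on $w_{-i}$. By Lemma 3(b) and Markov's inequality, each of
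$$\|B[v_i^l]\|^2\le CG_l(\omega_i)\|B\|^2,\qquad\|B[v_i^l-M_l]\|^2\le C\omega_iG_{l-1}(\omega_i)\|B\|^2\tag{16}$$
fails with conditional probability at most $e^{-q_i}$.

Below we contract one index at a time and use at most $L^C$ instances of (16). Let $\mathcal B_i$ be the event that an instance for index $i$ fails. Call $w$ *good* if it lies in no $\mathcal B_i$.

Fix a term $\mathbf j$ of $P$. For good $w$, contracting $A_{\mathbf j}$ with the partial vectors leaves squared norm at most $C\prod_{i\ \rm partial}G_{j_i}(\omega_i)$. Apply the Efron–Stein inequality across the hidden indices, and then Lemma 3(c):
$$\operatorname{Var}(A_{\mathbf j}[v^{\mathbf j}]\mid w)\le L^C\sum_{i\ {\rm hidden},\ j_i\ge1}\frac{G_{j_i-1}(1/s)}p\prod_{i'\ne i}G_{j_{i'}}(\omega_{i'}).$$
By (12) this is at most $L^C/N_0$. Hence
$$\operatorname{Var}(P\mid w)\le L^C/N_0\quad\text{for good }w.\tag{17}$$

**Step 4: Partial indices.** For each term of $P$, decompose
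$$\mathbb E[A_{\mathbf j}[v^{\mathbf j}]\mid w]=\sum_U\phi_U,\qquad\phi_U=A_U\Big[\bigotimes_{i\in U}(v_i^{\otimes j_i}-M_{j_i})\Big].$$
Here $U$ ranges over the sets of partial indices with $j_i\ge1$, and $A_U$ is $A_{\mathbf j}$ contracted with $M_{j_i}$ for all $i\notin U$. Discard the terms with $A_U=0$. By Lemma 3(a),
$$\|A_U\|^2\le\lambda^2:=C\prod_{i\notin U}G_{j_i}(\omega_i).$$

For $i\in U$ and $0\le l\le j_i$, put
$$(X_{i,l},\beta_{i,l})=\begin{cases}\big(v_i^{\otimes l},\ G_l(\omega_i)\big),&l<j_i,\\[2pt]\big(v_i^{\otimes l}-M_l,\ \omega_iG_{l-1}(\omega_i)\big),&l=j_i.\end{cases}$$
By (3), $\beta_{i,l}\ge\omega_i\beta_{i,l-1}$. Define
$$R=\max_{(l_i)}\frac{\|A_U[\bigotimes_{i\in U}X_{i,l_i}]\|}{\prod_{i\in U}\beta_{i,l_i}^{1/2}}.$$
By (16), $R\le C_1\lambda$ for good $w$. The surrogate of $\phi_U$ is
$$\tilde\phi_U=\phi_U\min\{1,C_1\lambda/R\}.$$
It equals $\phi_U$ for good $w$. With $\beta=\prod_{i\in U}\beta_{i,j_i}$, we have $|\phi_U|\le\sqrt\beta R$, so $|\tilde\phi_U|\le C$ everywhere.

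We now bound its derivatives at every point. Fix $i\in U$ and a coordinate $a$ of $v_i$. Define $R_a$ like $R$, but restrict the maximum to $l_i<j_i$ and contract one further slot of group $i$ with $e_a$. Then
$$\sum_aR_a^2\le(D+1)^rR^2,\qquad|\partial_aR|\le\frac{DR_a}{\sqrt{\omega_i}},\qquad|\partial_a\phi_U|\le D\sqrt{\frac\beta{\omega_i}}\,R_a.$$
It follows that
$$|\partial_a\tilde\phi_U|\le2C_1\lambda D\sqrt{\beta/\omega_i}\;R_a/R.$$

Suppose $v_i$ moves by a vector of norm at most $2/\sqrt t$. By binomial expansion and $\beta_{i,l}\ge\omega_i\beta_{i,l-1}$, each of $R$ and $R_a$ changes by a factor of at most $(1+2/\sqrt{t\omega_i})^D$. This factor is bounded because $s\omega_i\ge L^4$. Hence $S\tilde\phi_U\le L^C\lambda^2\beta/\omega_i$ in the variable $v_i$. Lemma 1, (3) and (12) now give
$$\Gamma_i\tilde\phi_U\le\frac{L^C}p\,G_{j_i-1}(\omega_i)\prod_{i'\ne i}G_{j_{i'}}(\omega_{i'})\le\frac{L^Cq_i}{N_0}.$$
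For $i\notin U$, $\Gamma_i\tilde\phi_U=0$.

Let $\tilde F$ be the sum of these at most $L^C$ surrogates. It satisfies the first two bounds of the lemma, and it equals $\mathbb E[P\mid w]$ for good $w$. Since $|P|\le L^C$, the remaining claims follow from (15) and (17) with
$$E_i=p^C\big(\Pr(T_i>\tau\mid w)+1_{\mathcal B_i}\big).\qquad\square$$

### D. Proofs in Section V

*Proof of Theorem 1:* We bound the success probability under the prior of Appendix C. We may fix the public string and assume (10).

At each node, apply Lemma 6, after rescaling, to $f_\nu$ and to $\Lambda_\nu$. Call the surrogates $\tilde F_\nu$ and $\tilde\Lambda_\nu$. Let $\tilde\gamma_\nu(w)$ be the point of $I_\nu$ nearest to $\bar\psi_\nu+\tilde F_\nu/\max\{1,\tilde\Lambda_\nu\}$. By (7) and (9),
$$\frac{\Gamma_i\tilde\gamma_\nu}{\sigma_\nu^2}\le\frac{L^CW_\nu q_i}{N_0},\qquad\frac{\mathbb E[(\gamma_\nu-\tilde\gamma_\nu)^2\mid w]}{\sigma_\nu^2}\le W_\nu\Big(\frac{L^C}{N_0}+\sum_iE_{\nu,i}(w)\Big),\tag{18}$$
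where $\mathbb E[E_{\nu,i}\mid w_{-i}]\le p^Ce^{-q_i}$. Choose the exponent in the theorem so large that $L^CW/N_0\le L^{-2}$ for the constant $C$ in (18).

Let $\mathbb P$ be the true law of $(\theta,Z)$. Let $\tilde{\mathbb P}$ be the law in which the bits are drawn with probabilities $\tilde\gamma_\nu$.

*The protocol fails under $\tilde{\mathbb P}$.* For partial $i$, Lemma 5, (10) and (18) give $I(v_i;Z\mid w_{-i})\le Cq_i/L$. By (11),
$$\tilde{\mathbb P}(\mathcal E)=o(1)\quad\text{if $\mathcal E$ has $v_i$-measure at most $e^{-q_i/2}$ for each fixed $(w_{-i},Z)$.}\tag{19}$$
Success implies $\min_\pm\|\hat\theta_i\pm v_i\|\le0.6$ for every $i$. If some $i$ is partial, this has probability $o(1)$ by (5) and (19). If some $i$ is hidden, then $v_i$ is independent of $Z$, and (5) alone suffices.

*The two laws are close.* Put
$$\Delta(\theta,Z)=\sum_{\nu\in Z}(\gamma_\nu-\tilde\gamma_\nu)^2/\sigma_\nu^2.$$
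Fix a partial $i$ and $(w_{-i},Z)$. The event $\sum_{\nu\in Z}W_\nu E_{\nu,i}>1/L$ has $v_i$-measure at most $LWp^Ce^{-q_i}$. This is at most $e^{-q_i/2}$, because $W\le N_0\le p^C$ and $q_i\ge L^4$. By (19), all these events have $\tilde{\mathbb P}$-probability $o(1)$.

Under $\tilde{\mathbb P}$, the hidden vectors and $u$ are independent of $(w,Z)$. Outside the events above, (18) therefore gives $\tilde{\mathbb E}[\Delta\mid w,Z]\le C/L$. It follows that $\tilde{\mathbb P}(\Delta>L^{-1/2})=o(1)$.

Let $\mathbb P'$ use $\gamma_\nu$ while the partial sum of $\Delta$, including the current node, is at most $L^{-1/2}$, and use $\tilde\gamma_\nu$ afterwards. By (8), $\operatorname{KL}(\mathbb P'\|\tilde{\mathbb P})\le C_0L^{-1/2}$. Moreover, $\mathbb P'$ agrees with $\mathbb P$ on $\{\Delta\le L^{-1/2}\}$. By Pinsker's inequality this event has $\mathbb P'$-probability $1-o(1)$, and so $\|\mathbb P-\tilde{\mathbb P}\|_{TV}=o(1)$.

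The original protocol thus succeeds with probability at most $0.05+o(1)$. □

*Proof of Theorem 2:* Take $P_0=N(0,I_{rp})\otimes Q$ and assume (10). Fix $\theta_2,\dots,\theta_r$, and let $\theta_1=\sqrt{1-4\alpha^2}\,e_p+2\alpha v$ with $v\sim\pi$.

By regularity, the Hermite coefficients of $\varkappa$ in $z$ satisfy $\sum(1+|\mathbf j|)^2\|\varkappa_{\mathbf j}\|_{L^2(Q)}^2<\infty$. If $\mathbb E_0f^2\le1$, Parseval and Cauchy–Schwarz give
$$F=\mathbb E_\theta f=\sum_{\mathbf j}A_{\mathbf j}[\theta^{\mathbf j}]\quad\text{for tensors with}\quad\sum_{\mathbf j}(1+|\mathbf j|)\|A_{\mathbf j}\|\le C.$$
For $\|v\|\le1$, this series satisfies $|F|\le C$ and $|\partial_aF|\le2\alpha\sum_{\mathbf j}j_1\|A_{\mathbf j}[e_a]\|$. Minkowski's inequality and Lemma 1 give $\Gamma F\le C\alpha^2/p$.

By (7) and (9), $\Gamma\gamma_\nu/\sigma_\nu^2\le CW_\nu\alpha^2/p$. Lemma 5 then gives $I(v;Z)\le CLn\epsilon^2\alpha^2/p$. An $\alpha$-accurate estimate determines $v$ to within $1/2$, up to sign. Now (5) and (11) prove the theorem. □

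*Proof of Theorem 3:* Each user sends one sign whose mean lies in $[-\tanh(\epsilon/2),\tanh(\epsilon/2)]$, which is $\epsilon$-LDP. The loop runs at most $r(\log_2s+2)$ times, and each iteration is one round. All tensors have bounded order, so the computation is polynomial.

*Measurements.* Gaussian hypercontractivity gives $\|Y\|_{L^q}\le Cq^{rd/2}$. The clipping bias is therefore below any prescribed power of $\alpha/p$. All requested accuracies lie between $(\alpha/p)^C$ and 1. By Hoeffding's inequality and a union bound, all measurements meet their accuracy with probability at least $0.99$.

*Signal strength.* Assume (4). A helper with $\omega_i>0$ has $B[\theta_i^j]^2\ge g_j(\omega_i)/C$. A helper with $\omega_i=0$ has
$$B[\theta_i^j]^2=p^{-1-(j-\ell)/2}\Big(\sum_a\sigma_a^\ell\theta_{i,a}^\ell\Big)^2.$$
For even $\ell$ the squared sum is at least $s^{2-\ell}$. For odd $\ell$ its mean is at least $s^{1-\ell}$, and by the Paley–Zygmund inequality it exceeds half of its mean with probability at least $1/12$. In both cases this yields $B[\theta_i^j]^2\ge g_j(0)/2$.

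The probes satisfy $\Pi_a[\theta_i^j]=\mu'\theta_{i,a}^\ell$ with $\mu'^2\ge s^{\ell-1}g_{j-1}(\bar\omega_i)/C$. A trial therefore measures $\mu\theta_{i,a}^\ell$, where $\mu$ does not depend on $a$. With probability at least $12^{-r}$ it has $|\mu|\ge\mu_0$. Except with probability $p^{-C}$, some trial does.

*Captured mass.* Let $\mathcal K=\{a:\theta_{i,a}^2\ge\lambda_a\}$. The coordinates with $\theta_{i,a}^2\ge1/(2s)$ carry squared mass at least $1/2$. Those among them with $M\theta_{i,a}^2\ge1$ always lie in $\mathcal K$.

If these carry mass below $1/4$, the others carry mass at least $1/4$. Each of the others lies in $\mathcal K$ independently with probability $M\theta_{i,a}^2$. By Chernoff's bound, at least $M/8$ of them do, except with probability $e^{-M/32}$. They then carry mass at least $M/(16s)$. In either case,
$$\sum_{a\in\mathcal K}\theta_{i,a}^2\ge\min\{1/4,\bar\omega_i\}.\tag{20}$$

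*The invariant.* A kept result is between $1/2$ and $3/2$ times its true value. A true value of magnitude at least $4\delta_a$ is always kept.

Let $\mu^*$ be the multiplier of the selected trial. No trial has $|\mu|>3|\mu^*|$, since it would have a larger kept result at $a^*$. Thus $|\mu^*|\ge\mu_0/3$, and the selected trial keeps all of $\mathcal K$.

If $\omega_i=0$, then $|\theta_{i,a^*}|^\ell\ge(2s)^{-\ell/2}/3$, so $\theta_{i,a^*}^2\ge1/(18s)$. If $\omega_i>0$, then $\ell=1$ and the kept vector has relative error at most $1/2$. Hence $\langle\hat v_i,\theta_i\rangle^2$ is at least $3/4$ of the mass in (20). In both cases (4) holds for the new state.

*Final step.* Here $|\mu|\ge1/C$. The thresholded vector is within $4\delta\sqrt s$ of $\mu\theta_i$. After normalization the error is at most $8\delta\sqrt s/|\mu|\le\alpha$.

*Number of users.* We have $\mathbb E\lambda_a^{-1}\le M(1+\log2s)$ and $\lambda_a^{-1}\le2s$. Therefore
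$$\mathbb E\sum_a\delta_a^{-2}\le C\mu_0^{-2}s^{\ell-1}pM\log2s=\tilde O(N(\omega)).$$
Each iteration uses $\tilde O(N^*/\epsilon^2)$ users in expectation, and the final step uses $\tilde O(sp/(\alpha\epsilon)^2)$. Aborting at ten times the total adds at most $0.1$ to the failure probability. □

### E. Proofs in Section VI

*Proof of Corollary 1:* Here $\mathcal J_0=\{k\}$ and $N(\omega)=sp\,\bar\omega/g_{k-1}(\bar\omega)$. For $k=1$ the supremum is $sp$. For even $k$ the expression is non-increasing in $\bar\omega$, and it equals $sp\,m^{k-2}$ at $1/s$. For odd $k\ge3$ it increases up to $p^{-1/2}$ and then decreases. Its maximum is $sp\,m^{k-2}$, attained at $1/m$. □

*Proof of Corollary 2:* For $a\ge1/s$ we have $g_j(a)\ge s^{-j}$. Suppose the ordering exists. If the state has a zero entry, improve the first such index using its pattern from the ordering. If it has none, use any admissible pattern of $\mathcal J_0$. Either cost is at most $ps^C$.

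If no ordering exists, the greedy construction of one stops at a proper subset of the indices. Take the indicator of that subset as the state. Every admissible pattern then involves at least two indices with $\omega_i=0$, and so costs at least $p^2$.

For the sign of the product, $\mathcal J_0=\{(1,\dots,1)\}$ and $N(0)=p^r$. In any state, improve the index with the smallest $\omega_i$. The cost is at most $p^r$ if $\omega_i=0$, and at most $s^{r-1}p\le p^r$ otherwise. □

*Proof of Corollary 3:* Let $\chi\ge0$ be a smooth bump function and let $\varphi$ be the standard normal density. Put $b_0=1$. For $j\ge1$ let $b_j$ be $\chi^{(j)}/\varphi$, scaled to be bounded by 1. By integration by parts, $\mathbb E[h_lb_j]$ is zero for $l<j$ and non-zero for $l=j$.

Given a finite set $\mathcal S$ of non-zero multi-indices, let the response be a pair $(\mathbf j,\sigma)$. Here $\mathbf j$ is drawn from a fixed law with support $\mathcal S$, and $\sigma$ is a sign with mean $\prod_ib_{j_i}(z_i)$. The patterns of this link include $\mathcal S$. Each of them dominates an element of $\mathcal S$ with the same support. So $N^*$ can be computed from $\mathcal S$.

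Take $\mathcal S_1=\{ke_1,\dots,ke_r\}$ and $\mathcal S_2=\{(1,\dots,1)\}$. The preceding calculations give $p^{k/2+1}$ and $p^r$. The mixture corresponds to $\mathcal S_1\cup\mathcal S_2$.

Since $s=p$, the entries $0$ and $1/p$ give the same costs. Put $a=p^{-(k-1)/(2r-2)}$, which lies in $[1/p,p^{-1/2}]$. The two kinds of step cost
$$p^{(k+3)/2}\,\omega_i\quad(\text{for }\omega_i\le p^{-1/2})\qquad\text{and}\qquad p^2\omega_i\Big/\prod_{i'\ne i}\omega_{i'}.$$
At the state $(a,\dots,a)$ both equal $p^2a^{2-r}$.

In any state with some $\omega_i\le a$, the first kind of step costs at most this value. In every other state, the second kind does, when applied to the smallest entry. Hence $N^*=p^2a^{2-r}$, as claimed. □
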